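\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\hbSigma}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hbmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
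\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{center}
{\bf\large A Short Derivation of the Exact Sampling Distribution of\\ Optimal Portfolio Weights and Characteristics under Normality}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sample efficient frontier is described by three scalars and two vectors of portfolio weights. For $n>p$ independent observations from a non-singular $p$-variate normal distribution, Bodnar, Dette, Parolya and Thors\'en found a joint stochastic representation of the three scalars and of $k\le p-2$ linear combinations of the two vectors, provided that these combinations and the budget constraint are linearly independent. We give a short proof of their theorem, in its corrected form and in full generality. After the square is completed and two coordinates are rotated, the sample variance of a portfolio becomes a sum of three non-negative terms, from which all five estimators can be read off. In the same parametrization, one integration of the Wishart density leaves a product of $\chi^2$- and $t$-densities. Neither the inverse Wishart distribution nor conditional $t$-distributions are needed, and the representation is obtained as an almost sure identity.
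\end{abstract}

\section{Introduction}

In the mean-variance theory of Markowitz \cite{Mar}, an investor who holds $p$ assets needs to know their mean vector $\bmu$ and covariance matrix $\bSigma$ only through
\begin{equation}\label{five}
V_{GMV}=\frac{1}{\bi^\top\bSigma^{-1}\bi},\quad
\bw_{GMV}=V_{GMV}\bSigma^{-1}\bi,\quad
R_{GMV}=\bmu^\top\bw_{GMV},\quad
s=\bmu^\top\bQ\bmu,\quad
\bv=\frac{\bQ\bmu}{s},
\end{equation}
where
\begin{equation}\label{Q}
\bQ=\bSigma^{-1}-\bw_{GMV}\bw_{GMV}^\top/V_{GMV}.
\end{equation}
The first three quantities are the variance, the weights and the expected return of the global minimum variance (GMV) portfolio. Adding multiples of the self-financing portfolio $\bv$ to $\bw_{GMV}$ traces out the efficient frontier, whose slope parameter is $s$. In practice, observed returns $\bx_1,\dots,\bx_n$ are used to compute
\[
\hbmu=\frac1n\sum_{i=1}^n\bx_i\qquad\text{and}\qquad
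\hbSigma=\frac1{n-1}\sum_{i=1}^n(\bx_i-\hbmu)(\bx_i-\hbmu)^\top .
\]
Substitution into \eqref{five} and \eqref{Q} gives $\hat V_{GMV}$, $\hat\bw_{GMV}$, $\hat R_{GMV}$, $\hat s$, $\hat\bv$ and $\hat\bQ$. An estimated frontier portfolio generally involves all of the first five, so their joint distribution is required.

For normal returns, the distribution of estimated weights was studied by Britten-Jones \cite{BJ}, Okhrin and Schmid \cite{OS} and Kempf and Memmel \cite{KM}, and that of the estimated frontier by Kan and Smith \cite{KS} and Bodnar and Schmid \cite{BS}. A joint stochastic representation of all five estimators is the main result, Theorem 2.1, of Bodnar, Dette, Parolya and Thors\'en \cite{BDPT}, who base their finite-sample and high-dimensional theory on it. Its last formula was amended in \cite{Corr} following remarks by Kan, Lassance and Wang. The latter authors \cite{KLW} gave a simple representation of their own for the same five estimators, together with moments and asymptotic distributions. These are the works closest to the present one.

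The proof in \cite{BDPT,Corr} works with $\hbSigma^{-1}$. It shows that a $(k+2)\times(k+2)$ matrix of bilinear forms in $\hbSigma^{-1}$ is conditionally inverse Wishart, and then applies the partition theorem of Bodnar and Okhrin \cite{BO} twice, the second time with a random parameter matrix. The resulting laws are dependent. To separate them, the proof uses the conditional distributions of a multivariate $t$-vector \cite{Ding} and expands and refactorizes a random scale matrix. The misprint corrected in \cite{Corr} occurred in this matrix.

Our contribution is a proof in which these steps do not occur. We never invert $\hbSigma$, but regard $\hat\bw_{GMV}$ and $\hat\bv$ as the minimizers of one quadratic form, the sample variance, under two sets of constraints. We then parametrize this form directly by the random variables that appear in the theorem. The key is a rotation of the plane, which makes the parameters independent. The whole proof consists of one density computation and elementary linear algebra. From Wishart theory it takes only the joint law of $(\hbmu,\hbSigma)$ and the formula for the density.

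Several ingredients are classical. The least squares view of estimated portfolios is that of \cite{BJ,KM}. Random orthogonal changes of basis go back to Wijsman \cite{Wij}, and bases adapted to $\bi$ and the mean vector are used in portfolio theory in \cite{KS,KWZ}. Completing the square in the Wishart density is the computation behind the Bartlett decomposition and \cite[Theorem 3.2.10]{Mui}, and the splitting of a matrix $t$-density into vector $t$-densities is due to Dickey \cite{Dic}. What we need of these ideas is proved below. Our comparison of proofs refers to \cite{BDPT,Corr}. We have not examined the details of the derivation in \cite{KLW} and claim no priority over it for any individual step.

Section 2 states the theorem and explains the idea of the proof. Section 3 deduces the exact distributions of estimated optimal portfolios and of their characteristics, and Section 4 concludes. Complete proofs are in the appendix.

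\section{Exact joint distribution of $\hat V_{GMV}$, $\hat R_{GMV}$, $\hat\btheta$, $\hat s$, and $\hat\bet$}

For a deterministic $k\times p$ matrix $\bL$, put
\[
\btheta=\bL\bw_{GMV},\qquad \bet=\bL\bv,\qquad
\hat\btheta=\bL\hat\bw_{GMV},\qquad \hat\bet=\bL\hat\bv .
\]
The product $s\bet$ stands for $\bL\bQ\bmu$, which is also defined when $s=0$. We write $\chi^2_{\nu;\delta}$ for the $\chi^2$-distribution with $\nu$ degrees of freedom and noncentrality $\delta$. The notation $\bt\sim t_d(\nu)$ means that $\bt/\sqrt\nu$ is distributed as a $\mathcal N_d(\bzero,\bI_d)$ vector divided by the square root of an independent $\chi^2_\nu$ variable. Thus any $k$ coordinates of $\bt$ form a $t_k(\nu)$ vector, and the density of $\bt/\sqrt\nu$ is proportional to
\begin{equation}\label{tdens}
(1+\by^\top\by)^{-(\nu+d)/2},\qquad \by\in\mathbb R^d .
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{BDPT}, as corrected in \cite{Corr}}]\label{main}
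Suppose that $\bx_1,\dots,\bx_n$ are independent $\mathcal N_p(\bmu,\bSigma)$ vectors, where $\bSigma$ is positive definite and $n>p$. Suppose that $1\le k\le p-2$ and $\rank(\bL^\top,\bi)=k+1$, and set $\bA=\bQ-\bQ\bL^\top(\bL\bQ\bL^\top)^{-1}\bL\bQ$. Then there are mutually independent functions of the sample
\begin{gather*}
\xi_1\sim\chi^2_{n-p},\quad \xi_2\sim\chi^2_{n-p+2},\quad \xi_3\sim\chi^2_{p-k-1;\,n\bmu^\top\bA\bmu},\quad
z_1\sim\mathcal N(0,1),\quad \bz_2\sim\mathcal N_k(\bzero,\bL\bQ\bL^\top),\\
t_1\sim t_1(n-p+1),\quad \bt_2\sim t_k(n-p+2),\quad \bt_3\sim t_k(n-p+3)
\end{gather*}
such that, with the abbreviations
\begin{gather*}
\tau_1=\frac{t_1}{\sqrt{n-p+1}},\qquad \btau_2=\frac{\bt_2}{\sqrt{n-p+2}},\qquad
\btau_3=\frac{\bt_3}{\sqrt{n-p+3}},\qquad \rho=\sqrt{1+\tau_1^2},\\
\ba=s\bet+\frac{\bz_2}{\sqrt n},\qquad
f=\frac{\xi_3}{n}+\ba^\top(\bL\bQ\bL^\top)^{-1}\ba,\qquad
\bF=\bL\bQ\bL^\top-\frac{\ba\ba^\top}{f},
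\end{gather*}
the following identities hold almost surely, and hence jointly in distribution:
\begin{enumerate}[(i)]
\item $\displaystyle \hat V_{GMV}=\frac{V_{GMV}}{n-1}\,\xi_1$;
\item $\displaystyle \hat R_{GMV}=R_{GMV}+\sqrt{V_{GMV}}\Big(\frac{z_1}{\sqrt n}+\sqrt f\,\tau_1\Big)$;
\item $\displaystyle \hat\btheta=\btheta+\sqrt{V_{GMV}}\Big(\frac{\tau_1}{\sqrt f}\,\ba+\rho\,\bF^{1/2}\btau_2\Big)$;
\item $\displaystyle \hat s=(n-1)\frac{\rho^2f}{\xi_2}$;
\item $\displaystyle \hat\bet=\frac{\ba}{f}+\frac{1}{\rho\sqrt f}\,\bF^{1/2}\Big(\tau_1\btau_2+(\bI_k+\btau_2\btau_2^\top)^{1/2}\btau_3\Big)$.
\end{enumerate}
\end{theorem}

In \cite{BDPT} the rank condition reads $\rank(\bL^\top,\tilde{\bmu},\bi)=k+2$, where $\tilde{\bmu}$ is the realized value of $\hbmu$. This implies our condition. Conversely, our condition implies that one almost surely, because $\hbmu$ falls into a given proper subspace with probability zero. Matrix square roots are taken to be symmetric, although in (iii) and (v) the proof allows any measurable choice with $\bS^{1/2}(\bS^{1/2})^\top=\bS$.

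The idea is to describe a portfolio $\bw$ by coordinates $(u_1,u_2,\bu_3)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$ that are orthonormal for $\bSigma$, chosen so that the budget $\bi^\top\bw$ involves only $u_1$ and the mean $\hbmu^\top\bw$ only $u_1$ and $u_2$. In the $(u_1,u_2)$-plane the true GMV portfolio points in the direction $(1,0)$, and the estimated one in a direction $(1,\tau_1)$. We turn the axes towards the estimated portfolio:
\begin{equation}\label{rot}
\begin{pmatrix}\bar u_1\\ \bar u_2\end{pmatrix}=\bO\begin{pmatrix}u_1\\ u_2\end{pmatrix},\qquad
\bO=\frac1\rho\begin{pmatrix}1&\tau_1\\-\tau_1&1\end{pmatrix},\qquad \rho=\sqrt{1+\tau_1^2}.
\end{equation}
Lemma \ref{lem} shows that, in the turned coordinates, the relevant parameters of the sample variance are independent. The rotation also explains the shape of the formulas. It sends $(1,\tau_1)$ to $(\rho,0)$, which gives the factor $\rho$ in (iii). It sends $(0,1)$, the direction of $\hat\bv$, to $(\tau_1,1)/\rho$, which gives the factor $\rho^2$ in (iv) and the two coefficients in (v).

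\section{Exact distribution of optimal portfolio weights and characteristics}

The optimal portfolios considered in \cite{BDPT} have the form $\bw_g=\bw_{GMV}+g(R_{GMV},V_{GMV},s)\bv$, where the measurable function $g$ expresses the investor's criterion. For example, $g=s/\gamma$ corresponds to expected exponential utility with risk aversion $\gamma$. With $\hat g=g(\hat R_{GMV},\hat V_{GMV},\hat s)$, the plug-in estimator satisfies $\bL\hat\bw_g=\hat\btheta+\hat g\hat\bet$. Inserting (iii) and (v) gives the corrected Theorem 3.1 of \cite{Corr}.

\begin{corollary}\label{cor1}
With the assumptions and notation of Theorem \ref{main}, almost surely
\[
\bL\hat\bw_g=\btheta+\Big(\sqrt{\frac{V_{GMV}}{f}}\,\tau_1+\frac{\hat g}{f}\Big)\ba
+\frac{\bF^{1/2}}{\rho}\Big[\Big(\sqrt{V_{GMV}}\,\rho^2+\frac{\hat g\tau_1}{\sqrt f}\Big)\btau_2
+\frac{\hat g}{\sqrt f}(\bI_k+\btau_2\btau_2^\top)^{1/2}\btau_3\Big].
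\]
\end{corollary}

The estimated mean $\hat R_{GMV}+\hat g$ and variance $\hat V_{GMV}+\hat g^2/\hat s$ of this portfolio depend on the three scalar estimators only. Their joint law is known (see \cite{KS,BS} and \cite[Theorem 3.2]{BDPT}). In \cite{BDPT} it is recovered from Theorem \ref{main} by transforming and integrating a four-dimensional density, whereas in our parametrization no further integration is needed.

\begin{corollary}\label{cor2}
With the assumptions of Theorem \ref{main}, almost surely $\hat V_{GMV}=V_{GMV}\,\xi_1/(n-1)$,
\[
\hat R_{GMV}=R_{GMV}+\sqrt{\frac{V_{GMV}}{n}\Big(1+\frac{p-1}{n-p+1}\psi\Big)}\;z
\qquad\text{and}\qquad
\hat s=\frac{(n-1)(p-1)}{n(n-p+1)}\,\psi .
\]
Here $\xi_1\sim\chi^2_{n-p}$, $z\sim\mathcal N(0,1)$ and $\psi$ are independent, and $\psi$ has the $F$-distribution with $p-1$ and $n-p+1$ degrees of freedom and noncentrality $ns$.
\end{corollary}

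\section{Summary}

For independent non-singular normal returns with $n>p$, we have derived the corrected representation of \cite{BDPT,Corr}, under its original rank condition, from the two minimization problems that define the sample frontier. Three of its eight random variables come from an orthogonal decomposition of the sample mean. The other five come from completing the square in the sample variance. Normality is used for both groups and for their independence, and we make no claim about other return distributions.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}

We use two textbook facts \cite[Theorems 3.1.2 and 3.2.1]{Mui}.
\begin{enumerate}[(a)]
\item For an independent $\mathcal N_p(\bmu,\bSigma)$ sample, $\hbmu\sim\mathcal N_p(\bmu,\bSigma/n)$ and $(n-1)\hbSigma\sim\mathcal W_p(n-1,\bSigma)$ are independent. Here $\mathcal W_d(\nu,\bPsi)$ is the law of $\sum_{i=1}^\nu\by_i\by_i^\top$ for independent $\by_i\sim\mathcal N_d(\bzero,\bPsi)$.
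\item For $\nu\ge d$ and positive definite $\bPsi$, this law has the density
\[
c_{d,\nu}\,|\bPsi|^{-\nu/2}\,|\bW|^{(\nu-d-1)/2}\,e^{-\tr(\bPsi^{-1}\bW)/2}
\]
on the positive definite matrices, where $|\cdot|$ is the determinant and $c_{d,\nu}$ is a constant.
\end{enumerate}
Throughout, $m=n-p$ and $\|\by\|_{\bU}^2=\by^\top\bU\by$. A vector $\bu\in\mathbb R^p$ is split into $u_1,u_2\in\mathbb R$ and $\bu_3\in\mathbb R^{p-2}$.

\begin{lemma}\label{lem}
Let $\bW\sim\mathcal W_p(n-1,\bI_p)$ with $n>p\ge3$. For $\bb\in\mathbb R^{p-2}$, let $\bD=\bD(\bb)$ be a measurably chosen square matrix with $\bD\bD^\top=\bI+\bb\bb^\top$. Then there are functions $\xi_1,\xi_2,\tau_1,\bb,\bc,\bU$ of $\bW$, with $\bU$ positive definite, such that
\begin{equation}\label{key}
\bu^\top\bW\bu=\xi_1u_1^2+\xi_2\bar u_2^2+\|\bu_3-\bar u_1\bb-\bar u_2\bD\bc\|_{\bU}^2
\qquad\text{for all }\bu\in\mathbb R^p,
\end{equation}
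where $\bar u_1,\bar u_2$ are given by \eqref{rot}. Moreover, $\xi_1,\xi_2,\tau_1,\bb,\bc$ are independent, with $\xi_1\sim\chi^2_m$, $\xi_2\sim\chi^2_{m+2}$ and
\[
\sqrt{m+1}\,\tau_1\sim t_1(m+1),\qquad \sqrt{m+2}\,\bb\sim t_{p-2}(m+2),\qquad \sqrt{m+3}\,\bc\sim t_{p-2}(m+3).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Completing the square, first in $\bu_3$ and then in $u_2$, gives
\begin{equation}\label{square}
\bu^\top\bW\bu=\xi_1u_1^2+\zeta(u_2-\tau_1u_1)^2+\|\bu_3-\bGamma(u_1,u_2)^\top\|_{\bU}^2 ,
\end{equation}
that is,
\[
\bW=\begin{pmatrix}\bS+\bGamma^\top\bU\bGamma&-\bGamma^\top\bU\\-\bU\bGamma&\bU\end{pmatrix}
\qquad\text{with}\qquad
\bS=\begin{pmatrix}\xi_1+\zeta\tau_1^2&-\zeta\tau_1\\-\zeta\tau_1&\zeta\end{pmatrix}.
\]
This parametrizes the positive definite matrices $\bW$ bijectively by a positive definite $\bU$, $\bGamma\in\mathbb R^{(p-2)\times2}$, $\zeta>0$, $\tau_1\in\mathbb R$ and $\xi_1>0$. With the parameters in this order, the Jacobian matrix is block triangular, and its diagonal blocks have absolute determinants $1,|\bU|^2,1,\zeta,1$. Furthermore,
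\[
|\bW|=\xi_1\zeta|\bU|\qquad\text{and}\qquad \tr\bW=\xi_1+\zeta\rho^2+\tr\big((\bI+\bGamma\bGamma^\top)\bU\big).
\]
By (b), the density of $\bW$ is proportional to $|\bW|^{m/2-1}e^{-\tr\bW/2}$, so that of the parameters is proportional to
\begin{equation}\label{dens}
\xi_1^{m/2-1}e^{-\xi_1/2}\cdot\zeta^{m/2}e^{-\zeta\rho^2/2}\cdot
|\bU|^{m/2+1}e^{-\tr((\bI+\bGamma\bGamma^\top)\bU)/2}.
\end{equation}
By (b) with $d=p-2$ and $\nu=n+1$, the integral of the last factor over $\bU$ is a constant multiple of $|\bI+\bGamma\bGamma^\top|^{-(n+1)/2}$.

Now define $\xi_2$, $\bb$ and $\bc$ by
\[
\xi_2=\zeta\rho^2\qquad\text{and}\qquad \bGamma\bO^\top=\big(\bb,\ \bD(\bb)\bc\big).
\]
This turns \eqref{square} into \eqref{key}. Since $\bO$ is orthogonal,
\[
|\bI+\bGamma\bGamma^\top|=|\bI+\bb\bb^\top+\bD\bc\bc^\top\bD^\top|
=|\bD(\bI+\bc\bc^\top)\bD^\top|=(1+\bb^\top\bb)(1+\bc^\top\bc).
\]
For fixed $\tau_1$, we have $d\zeta=\rho^{-2}d\xi_2$, and $\bGamma\mapsto\bGamma\bO^\top$ preserves Lebesgue measure. For fixed $\bb$, the linear map $\bc\mapsto\bD\bc$ has absolute determinant $(1+\bb^\top\bb)^{1/2}$. Hence the density of $(\xi_1,\xi_2,\tau_1,\bb,\bc)$ is proportional to
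\[
\xi_1^{m/2-1}e^{-\xi_1/2}\cdot\xi_2^{m/2}e^{-\xi_2/2}\cdot(1+\tau_1^2)^{-(m+2)/2}
\cdot(1+\bb^\top\bb)^{-n/2}\cdot(1+\bc^\top\bc)^{-(n+1)/2}.
\]
By \eqref{tdens} and $n=(m+2)+(p-2)$, these are the five stated densities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $V=V_{GMV}$ and $r=\hbmu^\top\bw_{GMV}$. By \eqref{Q}, $\bQ\bSigma\bQ=\bQ$ and the kernel of $\bQ$ is spanned by $\bi$. The rank condition therefore makes $\bL\bQ\bL^\top$ positive definite.

\medskip\noindent\emph{Step 1: the sample mean.}
The vector $\bSigma^{1/2}\bw_{GMV}/\sqrt V$ and the $k$ columns of $\bSigma^{1/2}\bQ\bL^\top(\bL\bQ\bL^\top)^{-1/2}$ are orthonormal. Extend them to an orthonormal basis of $\mathbb R^p$. By (a), the coordinates of $\bSigma^{-1/2}\hbmu$ in this basis are independent and normal with variance $1/n$. The first is $r/\sqrt V$, and the next $k$ form the vector $(\bL\bQ\bL^\top)^{-1/2}\bL\bQ\hbmu$. By Pythagoras' theorem, the squares of the remaining $p-k-1$ sum to $\hbmu^\top\bA\hbmu$. Thus
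\[
z_1=\sqrt{n/V}\,(r-R_{GMV}),\qquad \bz_2=\sqrt n\,\bL\bQ(\hbmu-\bmu),\qquad \xi_3=n\hbmu^\top\bA\hbmu
\]
are independent and have the stated laws. With these definitions, $\ba=\bL\bQ\hbmu$ and $f=\hbmu^\top\bQ\hbmu$.

\medskip\noindent\emph{Step 2: coordinates.}
The matrix $\bM=(\bi,\hbmu,\bL^\top)^\top$ has rank $k+2$ almost surely, and then $f>0$ and $\bF$ is positive definite. From $\bSigma^{-1}=\bw_{GMV}\bw_{GMV}^\top/V+\bQ$ and $\bQ\bi=\bzero$ we get
\[
\bM\bSigma^{-1}\bM^\top=\bT\bT^\top\qquad\text{with}\qquad
\bT=\begin{pmatrix}1/\sqrt V&0&\bzero^\top\\ r/\sqrt V&\sqrt f&\bzero^\top\\ \btheta/\sqrt V&\ba/\sqrt f&\bF^{1/2}\end{pmatrix}.
\]
So the rows of $\bT^{-1}\bM\bSigma^{-1/2}$ are orthonormal. Extend them to the rows of an orthogonal matrix $\bH$ by applying Gram--Schmidt to the standard basis. Then $\bB=\bSigma^{-1/2}\bH^\top$ is a measurable function of $\hbmu$ with $\bB^\top\bSigma\bB=\bI_p$ and $\bM\bB=(\bT,\bzero)$. Writing $[\by]_k$ for the first $k$ coordinates of $\by$, we obtain for $\bw=\bB\bu$
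\begin{equation}\label{coord}
\bi^\top\bw=\frac{u_1}{\sqrt V},\qquad
\hbmu^\top\bw=\frac{u_1}{\sqrt V}\,r+\sqrt f\,u_2,\qquad
\bL\bw=\frac{u_1}{\sqrt V}\,\btheta+\frac{u_2}{\sqrt f}\,\ba+\bF^{1/2}[\bu_3]_k ,
\end{equation}
and $(n-1)\bw^\top\hbSigma\bw=\bu^\top\bW\bu$ with $\bW=(n-1)\bB^\top\hbSigma\bB$. By (a), the conditional law of $\bW$ given $\hbmu$ is $\mathcal W_p(n-1,\bI_p)$. Hence $\bW$ has this law and is independent of $\hbmu$.

Apply Lemma \ref{lem} to $\bW$, and put $\btau_2=[\bb]_k$ and $\btau_3=[\bc]_k$. For $\bD$ take a block lower triangular (block Cholesky) factor of $\bI+\bb\bb^\top$ with upper left block $(\bI_k+\btau_2\btau_2^\top)^{1/2}$, so that
\begin{equation}\label{Dc}
[\bD\bc]_k=(\bI_k+\btau_2\btau_2^\top)^{1/2}\btau_3 .
\end{equation}
The variables $\xi_1,\xi_2,\tau_1,\btau_2,\btau_3$ are independent and have the required laws. Being functions of $\bW$, they are also independent of $(z_1,\bz_2,\xi_3)$.

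\medskip\noindent\emph{Step 3: two minimizations.}
The strictly convex function $\bw^\top\hbSigma\bw$ has
\begin{itemize}
\item the minimum $\hat V_{GMV}$, attained at $\hat\bw_{GMV}$, subject to $\bi^\top\bw=1$;
\item the minimum $1/\hat s$, attained at $\hat\bv$, subject to $\bi^\top\bw=0$ and $\hbmu^\top\bw=1$.
\end{itemize}
Indeed, both vectors are feasible and satisfy the Lagrange conditions, since $\hbSigma\hat\bw_{GMV}=\hat V_{GMV}\bi$ and $\hbSigma\hat\bv=(\hbmu-\hat R_{GMV}\bi)/\hat s$. We now solve the same problems by inspecting \eqref{key}.

In the first problem the constraint is $u_1=\sqrt V$. The last two terms of \eqref{key} vanish when $\bar u_2=0$ and $\bu_3=\bar u_1\bb$. The minimum and the minimizer are therefore given by
\[
(n-1)\hat V_{GMV}=V\xi_1,\qquad (u_1,u_2,\bu_3)=\sqrt V\,(1,\ \tau_1,\ \rho\,\bb).
\]
This proves (i), and inserting the minimizer in \eqref{coord} gives (ii) and (iii).

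In the second problem the constraints are $u_1=0$ and $u_2=1/\sqrt f$, so $(\bar u_1,\bar u_2)=(\tau_1,1)/(\rho\sqrt f)$. Only the last term of \eqref{key} can vary, and setting it to zero gives
\[
\frac{n-1}{\hat s}=\frac{\xi_2}{\rho^2f},\qquad
(u_1,u_2,\bu_3)=\frac1{\sqrt f}\Big(0,\ 1,\ \frac{\tau_1\bb+\bD\bc}{\rho}\Big).
\]
This proves (iv), and \eqref{coord} together with \eqref{Dc} gives (v).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Put $z_0=\sqrt\zeta\,\tau_1$. In the variables $(\zeta,z_0)$, the middle factor of the density \eqref{dens} becomes $\zeta^{(m-1)/2}e^{-\zeta/2}e^{-z_0^2/2}$. Hence $\zeta\sim\chi^2_{m+1}$, $z_0\sim\mathcal N(0,1)$, and $\xi_1,\zeta,z_0,\hbmu$ are independent. In Step 1 above, $f$ is the sum of the squares of the last $p-1$ coordinates, so $nf\sim\chi^2_{p-1;ns}$ is independent of $z_1$. Parts (iv) and (ii) of Theorem \ref{main} now read
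\[
\hat s=(n-1)f/\zeta,\qquad \hat R_{GMV}=R_{GMV}+\sqrt{V_{GMV}/n}\,\big(z_1+\sqrt{nf/\zeta}\,z_0\big).
\]
It remains to set
\[
\psi=\frac{nf/(p-1)}{\zeta/(m+1)},\qquad z=\frac{z_1+\sqrt{nf/\zeta}\,z_0}{\sqrt{1+nf/\zeta}},
\]
and to note that $z$ is standard normal conditionally on $(\xi_1,f,\zeta)$.
\end{proof}

\end{document}
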